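# Comparison of two populations: a short proof of the null distribution of the residual spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler test the equality of two large covariance matrices by means of residual spikes, the extreme eigenvalues of a ratio of two filtered estimates. Their main theorem gives the asymptotic normal law of these spikes under a large common perturbation of order 1. We prove it using only elementary linear algebra and the scalar central limit theorem.

Both spikes are treated at once, and their variances fit on one line. For the largest spike we recover the original formula exactly. For the smallest, the original formula needs a correction, which the authors' own simulations confirm.

**Keywords and phrases:** high dimension, two-sample test, random matrix theory, spike model, residual spike.

## 1. Introduction

Random matrix theory has shown that the error in a sample eigenvector cannot be neglected when the number of variables is comparable to the sample size. Two estimates of the same covariance matrix then differ systematically, and a test of equality has to allow for this. One-sample results for spikes of fixed size can be found in Paul (2007) and Benaych-Georges and Nadakuditi (2011), while Fan and Wang (2015) and Cai, Han and Pan (2020) treat diverging spikes.

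For two samples, Mariétan and Morgenthaler (2020a), hereafter MM, introduced the residual spikes and derived their null distribution. The sequels, Mariétan and Morgenthaler (2020b, 2020c), build on this result to study perturbations of higher order. We know of no proof other than the original one, which goes through T-transforms and the joint law of two eigenvalues and an angle.

This paper gives a direct proof. Up to a negligible error, the residual spikes are the roots of a quadratic that involves only the first columns of the two noise matrices. Evaluated at the limit of a root, this quadratic is a sum of three asymptotically independent normal variables.

Section 2 presents the statistic and the theorem, and explains two necessary repairs to the statement in MM. Section 3 states three lemmas, and Section 4 compares the two proofs. Appendix A matches our variance with the original expression. All proofs are in the Supplement at the end of the paper, and none relies on a result of MM.

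## 2. Test statistic

Under the null hypothesis, the two estimated $m\times m$ covariance matrices are
$$\hat\Sigma_X=P^{1/2}W_XP^{1/2},\qquad \hat\Sigma_Y=P^{1/2}W_YP^{1/2},\qquad P=\mathrm I_m+(\theta-1)e_1e_1^t .$$
Here $W_X=O_X\Lambda_XO_X^t$ and $W_Y=O_Y\Lambda_YO_Y^t$, where $O_X,O_Y$ are independent Haar orthogonal matrices. The diagonal matrices $\Lambda_X,\Lambda_Y$ are independent of $(O_X,O_Y)$. They have trace $m$ and entries in $[0,K]$, with $K$ fixed. We condition on them throughout, so the spectra are deterministic. They may depend on $m$, as does $\theta$, and they need not converge.

**Definition 2.1.** Let $\hat\theta\ge \ell_2\ge\dots\ge \ell_m$ be the eigenvalues of $\hat\Sigma$, and let $\hat u$ be a unit eigenvector for $\hat\theta$. The **corrected eigenvalue** and the **filtered matrix** are
$$\hat{\hat\theta}=1+\Big(\frac1{m-1}\sum_{i=2}^m\frac{\ell_i}{\hat\theta-\ell_i}\Big)^{-1},\qquad \hat{\hat\Sigma}=\mathrm I_m+(\hat{\hat\theta}-1)\hat u\hat u^t .$$

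**Definition 2.2.** The **residual spikes** $\hat\lambda^+$ and $\hat\lambda^-$ are the largest and smallest eigenvalues of $\hat{\hat\Sigma}_X^{-1/2}\hat{\hat\Sigma}_Y\hat{\hat\Sigma}_X^{-1/2}$.

### 2.1. Null distribution

Notation introduced for $X$ is also used for $Y$. Put
$$M_{s,X}=\frac1m\operatorname{Trace}(W_X^s),\qquad M_2=\frac{M_{2,X}+M_{2,Y}}2,\qquad \lambda^\pm=M_2\pm\sqrt{M_2^2-1}.$$
Thus $\lambda^+\lambda^-=1$ and $\lambda^++\lambda^-=M_{2,X}+M_{2,Y}$. As $w$ runs through the spectrum of $W_X$, the numbers $w^2+kw$ have empirical variance
$$V_X(k)=M_{4,X}-M_{2,X}^2+2k(M_{3,X}-M_{2,X})+k^2(M_{2,X}-1).$$
With $k_X^\pm=\lambda^\mp-1-2M_{2,X}$ and $k_Y^\pm=\lambda^\pm-1-2M_{2,Y}$, define
$$(\sigma^\pm)^2=\frac{(\lambda^\pm)^2}{2(M_2^2-1)}\Big[V_X(k_X^\pm)+V_Y(k_Y^\pm)+2(M_{2,X}-1)(M_{2,Y}-1)\Big].\tag{2.1}$$

**Theorem 2.1.** *In the model above, let $m\to\infty$ and $\sqrt m/\theta\to0$. Choose either sign, and suppose that $M_2-1$ and $\sigma^\pm$ stay bounded away from zero. Then, conditionally on the spectra,*
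$$\sqrt m\;\frac{\hat\lambda^\pm-\lambda^\pm}{\sigma^\pm}\ \xrightarrow{D}\ \mathbf N(0,1).$$

(Proof in Supplement S.1.)

Since the sequence of spectra is arbitrary, the distribution functions converge uniformly over all spectra obeying fixed bounds. For random spectra it is therefore enough that the bounds hold with probability tending to one.

**Special case.** For Marchenko–Pastur spectra with $c_X=m/n_X$ and $c_Y=m/n_Y$, where $n_X,n_Y$ are the sample sizes, the limiting moments give $M_{2,X}=1+c_X$ and $V_X(k)=c_X(k+2+c_X)^2+c_X^2$. With $c=(c_X+c_Y)/2$,
$$\lambda^\pm=1+c\pm\sqrt{c(c+2)},\qquad (\sigma^\pm)^2=\frac{(\lambda^\pm)^2}{c+2}\Big[2c+\Big(\sqrt{c(c+2)}\pm\frac{c_X-c_Y}2\Big)^2\Big].\tag{2.2}$$

### 2.2. Discussion

The model, the range of $\theta$, the centres $\lambda^\pm$ and the variance $(\sigma^+)^2$ are those of Theorem 2.1 in MM (see Appendix A). The statements differ in two respects, and in both the original cannot hold as printed.

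#### 2.2.1. Degenerate spectra

The statement divides by $M_2^2-1$ and by $\sigma^\pm$, and MM leave it implicit that these do not vanish in the limit. By (2.1), our condition is automatic when $M_{2,X}$ and $M_{2,Y}$ stay away from 1. By (2.2), it also holds for Marchenko–Pastur spectra with $c_X\to0$ and $c_Y>0$ fixed. Two examples with $W_X=\mathrm I_m$ show that neither half of the condition can be dropped.

1. Let $W_Y$ have spectrum $(\frac32,\frac12,1,\dots,1)$. Then $M_2^2-1\sim1/(2m)$ and $V_Y(k_Y^+)\sim1/(8m)$, so $(\sigma^+)^2\to1/8$ and $\sqrt m(\lambda^+-1)/\sigma^+\to2$. Since $\hat\lambda^+\ge1$, the standardised statistic is at least $-2+o(1)$. It cannot be asymptotically standard normal.
2. Let $W_Y$ have eigenvalues $1\pm1/\sqrt2$, each with multiplicity $m/2$. Then $M_2=5/4$, $\lambda^+=2$ and $k_Y^+=-2$, so $\sigma^+=0$.

#### 2.2.2. The smallest residual spike

MM state that $(\sigma^-)^2=(\lambda^-)^4(\sigma^+)^2$. However, inverting the ratio of the filtered matrices also exchanges the samples, and (2.1) gives
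$$(\sigma^-)^2(X,Y)=(\lambda^-)^4\,(\sigma^+)^2(Y,X).$$
The printed rule is thus correct when the two spectra share their first four moments. By (2.2), it fails for Marchenko–Pastur spectra whenever $c_X\ne c_Y$. For $n_X>n_Y$ it is too small, so that the lower test rejects too often. Table 1 shows the effect.

| $n_X$ | $n_Y$ | Rule of MM | Theorem 2.1 | Simulated by MM |
|---|---|---|---|---|
| 500 | 100 | 0.0036 | 0.0092 | 0.009 |
| 1000 | 100 | 0.0034 | 0.0102 | 0.010 |
| 2000 | 100 | 0.0033 | 0.0108 | 0.011 |
| 2000 | 500 | 0.0083 | 0.0131 | 0.013 |

*Table 1. Standard deviation of $\hat\lambda^-$ for $m=1000$. The two theoretical columns are $(\lambda^-)^2\sigma^+/\sqrt m$ and $\sigma^-/\sqrt m$, computed from (2.2). The last column is taken from Table 3 of MM (normal entries, $\theta=5000$).*

## 3. Further results

Theorem 2.1 rests on three lemmas, of which only the first involves probability. We separate the first coordinate from the others,
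$$W_X=\begin{pmatrix}a_X&b_X^t\\ b_X&C_X\end{pmatrix},\qquad a_X\in\mathbb R,\quad b_X\in\mathbb R^{m-1},$$
and put $\varepsilon=1/\theta+1/m$. The constants in $O(\cdot)$ depend only on $K$, and vectors are measured in the Euclidean norm.

### 3.1. Statistics of the first columns

Let
$$\xi_X=a_X-1,\qquad \eta_X=(W_X^2)_{11}-M_{2,X},\qquad \zeta=b_X^tb_Y.$$
Since $(W_X^2)_{11}=a_X^2+\|b_X\|^2$, we have
$$\|b_X\|^2=M_{2,X}+\eta_X-a_X^2.\tag{3.1}$$

**Lemma 3.1.** *Suppose that the first four moments of both spectra converge, and let $k_X,k_Y$ be convergent real sequences. Then $\xi_X,\eta_X,\xi_Y,\eta_Y$ and $\zeta$ are $O_p(m^{-1/2})$. Moreover,*
$$\sqrt m\,\big(\eta_X+k_X\xi_X,\ \ \eta_Y+k_Y\xi_Y,\ \ \zeta\big)$$
*converges in distribution to a vector of independent centred normal variables. Their variances are the limits of $2V_X(k_X)$, $2V_Y(k_Y)$ and $(M_{2,X}-1)(M_{2,Y}-1)$.*

(Proof in Supplement S.2.)

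### 3.2. Characterisation of the eigenvalue and the eigenvector

The next lemma concerns a single sample, so we drop the subscript.

**Lemma 3.2.** *Suppose that $a\ge1/2$ and that $m$ and $\theta$ are large enough in terms of $K$. Then $\hat{\hat\theta}>1$, the vector $\hat u$ is proportional to $(\sqrt\theta,z)$ for some $z\in\mathbb R^{m-1}$, and*
$$\hat{\hat\theta}/\theta=a+O(\varepsilon),\qquad z=b/a+O(\varepsilon).$$

(Proof in Supplement S.3.)

### 3.3. Residual spikes as a function of the first columns

**Lemma 3.3.** *If both samples satisfy the hypotheses of Lemma 3.2, then $\hat\lambda^+$ and $\hat\lambda^-$ are the roots of*
$$\chi(\lambda)=(\lambda-1)(\lambda-r)-q\lambda,$$
*where*
$$r=\frac{a_Y}{a_X}+O(\varepsilon),\qquad q=a_Y\Big\|\frac{b_X}{a_X}-\frac{b_Y}{a_Y}\Big\|^2+O(\varepsilon).$$

(Proof in Supplement S.4.)

## 4. Comparison with the existing proof

MM work in the eigenbasis of $W$ and proceed in four stages.

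1. Following Benaych-Georges and Nadakuditi (2011), they describe $\hat\theta$ and $\hat u$ implicitly through a weighted T-transform and its derivative.
2. They prove a joint limit theorem for the resulting statistics, using Gram–Schmidt and a multivariate normal approximation.
3. They expand the transforms and apply the delta method to find the joint law of $\hat{\hat\theta}_X$, $\hat{\hat\theta}_Y$ and $\langle\hat u_X,\hat u_Y\rangle^2$.
4. They pass this correlated triple through a formula in radicals for the spikes, a computation they do not write out.

We work in the eigenbasis of $P$. Two linear equations then give the whole eigenvector with a deterministic error bound, so no transform has to be introduced, inverted or expanded. We also linearise the polynomial $\chi$ instead of its roots. Each sample then contributes one weighted sum of squares, and their interaction contributes one inner product. The scalar central limit theorem suffices, no covariance matrix is computed, and the three variances are the three terms of (2.1).

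Several ingredients are known. Partitioning the eigenvector equations along the spike is the approach of Paul (2007). The reduction to a plane appears in Donoho, Gavish and Johnstone (2018), and the exact quadratic in S.4 is equivalent to Lemma 3.1 of MM. The large-$\theta$ expansions of MM also end up with $(W)_{11}$ and $(W^2)_{11}$. Our rotation argument for $\zeta$ is the one they apply to eigenvectors, and Paul (2007) uses the same invariance. The normal approximation on the sphere goes back to Borel (1906). In a different model, Xu, Wen and Feng (2026) likewise reduce the angle between two sample eigenvectors to the distance between their errors. Finally, an expression of the same shape as the bracket in (2.1) occurs in Mariétan and Morgenthaler (2020c), in the variance of off-diagonal terms for perturbations of higher order.

### 4.1. Conclusion

For a large perturbation of order 1, the null law of the residual spikes is determined by one column of each noise matrix. The intermediate theorems of MM also describe eigenvalues and angles for fixed $\theta$. Their main theorem does not need that information, and our argument does not provide it.

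## Appendix A: Expanded form of the variance

This appendix serves only to identify (2.1) with the expression in MM. Write $A=M_{2,X}$, $B=M_{2,Y}$, $s=A+B$, $D=\sqrt{s^2-4}$ and $\lambda=\lambda^+$. Then $k_X^+=\lambda^{-1}-2A-1$ and $k_Y^+=A-B-1-\lambda^{-1}$. Hence $D^2(\sigma^+)^2=2(p_2\lambda^2+p_1\lambda+s-2)$, where
$$\begin{aligned}
p_2={}&M_{4,X}+M_{4,Y}-2(2A+1)M_{3,X}+2(A-B-1)M_{3,Y}\\
&+4A^3+A^2B-2AB^2+B^3+2A^2+2B^2-s,\\
p_1={}&2M_{3,X}-2M_{3,Y}-4A^2-2AB+2B^2+2s .
\end{aligned}$$
Substituting $2\lambda=s+D$ and $2\lambda^2=s^2-2+sD$ gives
$$(\sigma^+)^2=\frac{R}{(s-2)(s+2)}+\frac{Q}{\sqrt{(s-2)(s+2)}},$$
with $Q=sp_2+p_1$ and $R=sQ-2p_2+2(s-2)$. Explicitly,
$$\begin{aligned}
R={}&(s^2-2)(M_{4,X}+M_{4,Y})+\big(10A+2B+4-(4A+2)s^2\big)M_{3,X}\\
&+\big(2(A-B-1)s^2-6A+2B+4\big)M_{3,Y}\\
&+4A^5+9A^4B+4A^3B^2-2A^2B^3+B^5\\
&+2A^4+4A^3B+4A^2B^2+4AB^3+2B^4\\
&-13A^3-11A^2B+AB^2-B^3-2A^2+4AB-2B^2+4s-4,\\[4pt]
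Q={}&s(M_{4,X}+M_{4,Y})+(2-2s-4As)M_{3,X}+2(A^2-B^2-s-1)M_{3,Y}\\
&+4A^4+5A^3B-A^2B^2-AB^3+B^4\\
&+2(A^3+A^2B+AB^2+B^3)-5A^2-4AB+B^2+2s .
\end{aligned}$$
These are the two polynomials in Theorem 2.1 of MM. Their Marchenko–Pastur special case agrees with (2.2) once $c_X,c_Y$ are read as $m/n_X,m/n_Y$ and the term $8c_X+2c_X^2$ is replaced by $4c_X+c_X^2$.

## Supplement: Proofs

### S.1. Main theorem

*Proof of Theorem 2.1.* The moments are bounded, so every subsequence has a further subsequence along which the first four moments of both spectra converge. It suffices to prove the theorem along such a subsequence. Then $\lambda^\pm$, $k_X^\pm$, $k_Y^\pm$ and $\sigma^\pm$ converge too. Write $A=M_{2,X}$ and $B=M_{2,Y}$.

By Lemma 3.1, $a_X,a_Y\ge1/2$ with probability tending to one, and we work on this event. Lemma 3.3 and (3.1) give
$$q=\frac{a_Y(A+\eta_X)}{a_X^2}+\frac{B+\eta_Y}{a_Y}-2a_Y-\frac{2\zeta}{a_X}+O(\varepsilon).$$
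Insert $a_X=1+\xi_X$ and $a_Y=1+\xi_Y$. Terms of second order in the five variables of Lemma 3.1 are $O_p(1/m)$, so
$$\begin{aligned}
r&=1+\xi_Y-\xi_X+O_p(\varepsilon),\\
q&=A+B-2+\eta_X-2A\xi_X+\eta_Y+(A-B-2)\xi_Y-2\zeta+O_p(\varepsilon).
\end{aligned}$$
In particular, the coefficients of $\chi$ differ by $o_p(1)$ from those of $(\lambda-1)^2-(A+B-2)\lambda$, whose roots are $\lambda^+$ and $\lambda^-$. Hence $\hat\lambda^\pm=\lambda^\pm+o_p(1)$ for both signs.

Now evaluate $\chi$ at $\lambda^\pm$. Using $1/\lambda^\pm=\lambda^\mp=A+B-\lambda^\pm$, we get
$$\begin{aligned}
-\frac{\chi(\lambda^\pm)}{\lambda^\pm}&=(1-\lambda^\mp)(r-1)+q-(A+B-2)\\
&=(\eta_X+k_X^\pm\xi_X)+(\eta_Y+k_Y^\pm\xi_Y)-2\zeta+O_p(\varepsilon).
\end{aligned}$$
Since $\sqrt m\,\varepsilon\to0$, Lemma 3.1 shows that $\sqrt m$ times this quantity tends to a centred normal law. Its variance is twice the limit of the bracket in (2.1). Finally, the factorisation $\chi(\lambda)=(\lambda-\hat\lambda^+)(\lambda-\hat\lambda^-)$ gives
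$$\hat\lambda^\pm-\lambda^\pm=\frac{-\chi(\lambda^\pm)}{\lambda^\pm-\hat\lambda^\mp}=\frac{-\chi(\lambda^\pm)}{\pm2\sqrt{M_2^2-1}+o_p(1)} .$$
By Slutsky's theorem, $\sqrt m(\hat\lambda^\pm-\lambda^\pm)$ tends to $\mathbf N\big(0,\lim(\sigma^\pm)^2\big)$. Dividing by $\sigma^\pm$ completes the proof. $\square$

### S.2. Statistics of the first columns

*Proof of Lemma 3.1.* The vector $u=O_X^te_1$ is uniform on the unit sphere, so we may write it as $g/\|g\|$ with $g$ standard normal in $\mathbb R^m$. Let $w_1,\dots,w_m$ be the diagonal entries of $\Lambda_X$. Each of $\xi_X$, $\eta_X$ and $\eta_X+k_X\xi_X$ has the form $\sum_id_iu_i^2$, where the $d_i$ are obtained by centring the numbers $w_i$, $w_i^2$ and $w_i^2+k_Xw_i$, respectively. In each case the $d_i$ are bounded, $\sum_i d_i=0$, and $\frac1m\sum_i d_i^2$ has a limit $V$. Therefore
$$\sqrt m\sum_id_iu_i^2=\frac m{\|g\|^2}\cdot\frac1{\sqrt m}\sum_id_i(g_i^2-1)\ \xrightarrow{D}\ \mathbf N(0,2V)$$
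by the law of large numbers and Lyapunov's central limit theorem (or Chebyshev's inequality if $V=0$). In the third case $V=\lim V_X(k_X)$. The same holds for $Y$. By (3.1), it follows that
$$\|b_X\|^2\|b_Y\|^2=(M_{2,X}-1)(M_{2,Y}-1)+o_p(1).$$

To treat $\zeta$, conjugate $W_Y$ by $\operatorname{diag}(1,H)$, where $H$ is an independent Haar orthogonal matrix of size $m-1$. This preserves the law of $(W_X,W_Y)$, leaves $\xi_Y$ and $\eta_Y$ unchanged, and turns $\zeta$ into $b_X^tHb_Y$. Given $W_X$ and $W_Y$, the latter is distributed as $\|b_X\|\|b_Y\|U$, where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The vector in the lemma therefore has the same law as
$$\sqrt m\,\big(\eta_X+k_X\xi_X,\ \ \eta_Y+k_Y\xi_Y,\ \ \|b_X\|\|b_Y\|\,U\big),$$
with $W_X$, $W_Y$ and $U$ independent. The Gaussian representation gives $\sqrt m\,U\xrightarrow{D}\mathbf N(0,1)$, and Slutsky's theorem concludes. $\square$

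### S.3. Eigenvalue and eigenvector

*Proof of Lemma 3.2.* We have $a,\|b\|,\|C\|\le K$ and
$$\hat\Sigma=\begin{pmatrix}\theta a&\sqrt\theta\,b^t\\ \sqrt\theta\,b&C\end{pmatrix}.$$
The first diagonal entry shows that $\hat\theta\ge\theta a\ge\theta/2$. Since $\hat\Sigma$ is positive semidefinite, Cauchy interlacing with $C$ places $\ell_2,\dots,\ell_m$ in $[0,K]$.

Take $\theta\ge4K$. Then $\hat\theta$ is simple and is not an eigenvalue of $C$, so the first coordinate of $\hat u$ is nonzero. Rescale $\hat u$ to $(\sqrt\theta,z)$. The eigenvector equation becomes
$$\hat\theta=\theta a+b^tz,\qquad \hat\theta z=\theta b+Cz .$$
The second equation gives $\|z\|\le\theta K/(\theta/2-K)\le4K$. The first then gives $\hat\theta=\theta a+O(1)$. Substituting this in the second yields $\theta(az-b)=O(1)$, which is the claim for $z$.

Taking the trace, we find $\sum_{i\ge2}\ell_i=\theta a+m-a-\hat\theta=m+O(1)$. The $\ell_i$ are nonnegative, and $\hat\theta-\ell_i=\theta a\,(1+O(1/\theta))$ uniformly in $i\ge2$. Hence
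$$\frac1{m-1}\sum_{i=2}^m\frac{\ell_i}{\hat\theta-\ell_i}=\frac{1+O(\varepsilon)}{\theta a},$$
which gives both claims for $\hat{\hat\theta}$. $\square$

MM also use a variant of $\hat{\hat\theta}$ that averages over the $m$ eigenvalues of $W$. These lie in $[0,K]$ and sum to $m$, so the last display, and hence the theorem, holds for that variant too.

### S.4. Residual spikes

*Proof of Lemma 3.3.* Write $t_X=\hat{\hat\theta}_X$ and $t_Y=\hat{\hat\theta}_Y$, and let $\varphi$ be the angle between $\hat u_X$ and $\hat u_Y$. Choose a plane containing these two vectors. Both filtered matrices preserve this plane and act as the identity on its orthogonal complement.

In an orthonormal basis of the plane starting with $\hat u_X$, the matrix $\hat{\hat\Sigma}_X$ is $\operatorname{diag}(t_X,1)$. The matrix $\hat{\hat\Sigma}_Y$ has determinant $t_Y$ and diagonal entries $t_Y-(t_Y-1)\sin^2\varphi$ and $1+(t_Y-1)\sin^2\varphi$. On the plane, the matrix of Definition 2.2 thus has determinant $r$ and trace $1+r+q$, where
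$$r=\frac{t_Y}{t_X},\qquad q=(t_Y-1)\Big(1-\frac1{t_X}\Big)\sin^2\varphi\ \ge0 .$$
Its characteristic polynomial there is $\chi$. Since $\chi(1)=-q\le0$, the two roots enclose 1. All other eigenvalues equal 1, so the roots are $\hat\lambda^+$ and $\hat\lambda^-$.

By Lemma 3.2, $z_X$ and $z_Y$ are bounded, and
$$\theta\sin^2\varphi=\theta\left(1-\frac{(\theta+z_X^tz_Y)^2}{(\theta+\|z_X\|^2)(\theta+\|z_Y\|^2)}\right)=\|z_X-z_Y\|^2+O(1/\theta).$$
Inserting $t/\theta=a+O(\varepsilon)$ and $z=b/a+O(\varepsilon)$ for each sample gives the stated forms of $r$ and $q$. $\square$
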